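# The Computational Value of a Curriculum in Sparse Teacher-Student Networks with Hidden Difficulty

Claude

*Autonomous unpublished manuscript*

## Abstract

Animals often master a fine discrimination faster after training on a coarse one, whereas networks that can replay their data gain little from its order. Can order matter when one dataset is trained to convergence, and could a better learner do without it? We study a perceptron teacher with $k$ relevant weights of comparable size among $N\ge k^3$ Gaussian inputs. Difficulty is the variance $\Delta$ of the directions orthogonal to the teacher, and inputs are rescaled so that their norm does not announce it.

We exhibit datasets on which gradient descent with magnitude pruning, run to convergence on the easy examples and then on all examples, reaches vanishing test error with no change of loss. The easy examples alone leave every learner at chance. On the shuffled dataset, sparse feature-search methods, low-degree polynomial tests and statistical-query learners all fail. Exhaustive search still recovers the order, so the benefit is computational.

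For feature-search methods and any difficulty distribution in a polynomial range, finding the relevant inputs takes $\min\{k/\mathbb E[\Delta^{-1}],k^2\}$ sorted examples or $\min\{k/(\mathbb E\Delta^{-1/2})^2,k^2\}$ shuffled ones, up to logarithms. The gap can be nearly quadratic. For a two-layer teacher we prove a nearly quadratic gap against all polynomial-time learners, assuming the bipartite planted clique conjecture.

## 1 Introduction

Training that starts from exaggerated examples helps animals and people learn subtle distinctions [2, 3]. Bengio et al. proposed that a similar schedule could lead a network to better minima [4], but on standard benchmarks the gains have been small [5].

Saglietti, Sarao Mannelli and Saxe analysed this contrast in a sparse teacher-student perceptron, where an example is hard when its irrelevant inputs have large variance [1]. They found a speed-up in online learning. With replay, their convex learner forgot the order unless the loss coupled successive phases. Their analysis leaves open whether a curriculum can select a statistically different minimum of an unchanged non-convex loss. They also point out that datasets seldom record difficulty, and that curricula inferred by the learner have helped little.

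These two issues are connected. A learner that can store its data and recognise difficulty can sort the data for itself. An advantage that survives a change of algorithm therefore requires difficulty to be hard to recognise.

In this work we show that this happens in a variant of their model with a very sparse teacher and rescaled inputs. Gradient descent with pruning finds the relevant inputs from the easy examples, and then locates the decision boundary from the hard ones (Theorem 1). Shuffling hides the easy examples from three broad classes of methods (Theorem 2). In the regime of Corollary 3 neither slice suffices alone for these methods, although the shuffled data determine the order. Theorem 4 expresses the size of the advantage through two moments of the difficulty distribution. These results use no complexity assumption, but the lower bounds cover only the stated classes. Theorem 5 covers all polynomial-time learners, for a two-layer teacher and under a planted clique conjecture.

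**Further related work.** The closest result is due to Abbe, Cornacchia and Lotfi [7]. They separate curriculum from standard training on a common mixture of parity examples, counting steps of noisy gradient descent. Their easy examples can be picked out by Hamming weight, and they leave a separation in sample size open. The lower bounds in [8, 9] concern learning from hard data alone. Other analyses treat convex losses [10], overparameterisation [11], learner-generated curricula [12] and noisy halfspaces [13]. To our knowledge, no earlier separation holds at convergence on a fixed dataset and also withstands learners that build their own curricula.

Our hard inputs have a negative sparse spike. The link between this model and the $k$-versus-$k^2$ barrier in sparse regression comes from [14, 15], so hardness of the hard slice alone is expected. The easy slice is an instance of one-bit compressed sensing [20]. What is new is their interaction. We use the Hermite correlation identity of [16], the low-degree method as applied to sparse spikes [17, 18], the statistical-query argument of [19], and reduction techniques from [22, 23].

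## 2 Model definition and overview of approach

Fix $A\ge3$ and let $k\to\infty$ with $k^3\le N\le k^A$. Constants $c,C>0$ depend only on $A$, and "w.h.p." means with probability tending to one.

The teacher has a uniformly random support $S\subset[N]$ of size $k$. Its weights $W_i$, $i\in S$, are independent and uniform on $[-2,-1]\cup[1,2]$, and the others are zero. We set $\theta=W/\|W\|$, so that $\frac12\le\sqrt k\,|\theta_i|\le2$ on $S$. An example of difficulty $\Delta$ is

$$
x=s\,z\,\theta+(I-\theta\theta^\top)g,\qquad y=\operatorname{sign}(\theta\cdot x),\qquad s=\Delta^{-1/2},\tag{1}
$$

with independent $z\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I_N)$. We call $s$ the *contrast* and assume $s\ge N^{-A}$. Hard examples lie near the boundary, and all labels are correct. A student $w=R\theta+v$ with $v\perp\theta$ and $R>0$ has test error

$$
\frac1\pi\arctan\frac{\|v\|}{sR}\tag{2}
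$$

at contrast $s$. If $R\le0$, its error is at least $1/2$.

Besides the vanishing fraction of relevant inputs, the model differs from [1] in two main ways. Every direction orthogonal to the teacher counts as irrelevant, as in discrimination along a continuum [2]. Each input is also divided by $\sqrt\Delta$; otherwise its norm would reveal its difficulty.

The student minimises the regularised logistic loss on a set $I$ of examples,

$$
\mathcal L_I(w)=\frac1{|I|}\sum_{\mu\in I}\log\big(1+e^{-y^\mu w\cdot x^\mu}\big)+\frac\gamma2\|w\|^2,
$$

starting from $w=0$ and iterating

$$
w\leftarrow H_\tau\big(w-\eta\nabla\mathcal L_I(w)\big).\tag{3}
$$

Here $H_\tau$ sets to zero the entries of magnitude at most $\tau$. This is the proximal gradient method for the non-convex objective $\mathcal L_I(w)+\frac{\tau^2}{2\eta}\|w\|_0$ [21]. Standard training takes $I$ to be the whole dataset. Curriculum training first takes $I$ to be the easy slice and then the whole dataset. Nothing else changes between phases.

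## 3 Batch learning with a curriculum

Consider $M_1$ easy examples of contrast $s_1$ and $M_2$ hard examples of contrast $s_2$, and let $M=M_1+M_2$.

**Theorem 1.** *There are constants $C,c_0>0$ with the following property. Suppose that*

$$
1\le s_1\le\sqrt k,\qquad s_2\le1/s_1,\qquad M_1s_1^2\ge Ck\log N,\qquad M_2\ge10M_1s_1^2 .
$$

*Run curriculum training with $\eta=1/2$, $\gamma=c_0s_2^2$ and $\tau=s_1/(32\sqrt k)$. The first phase consists of one step. If $s_1=1$, it may instead last any prescribed positive number of steps, or continue to convergence.*

*Then w.h.p. every iterate after initialisation has support $S$. The second phase converges at rate $(1-\gamma/2)^t$, and its limit has test error at most $C\sqrt{k/M}$ at both contrasts.*

The error bound does not deteriorate as the hard examples approach the boundary. The proof is in the Supplemental Material (SM), Section A.

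**Memory without coupling.** The first phase lifts exactly the relevant weights above the pruning threshold. From then on the student remains in a narrow cone around the teacher, and its error is spread evenly over the relevant coordinates, so none of them is pruned. The gradient on each irrelevant weight stays too small to revive it. The support therefore records the first phase permanently.

## 4 Learning from shuffled data

Failure of (3) at one choice of hyperparameters would say little about the value of a curriculum. We consider three classes of methods.

**Feature search.** A *search learner with group size $D$ and budget $r$* starts with the labels and a random seed. In each round it chooses a score function on groups of at most $D$ features, including the empty group. The score may depend on the group's indices and on its columns in the data matrix. The learner receives the highest-scoring group and its columns, with ties broken in a fixed order. It may compute without limit on everything received, for any number of rounds. It halts rather than receive more than $r$ distinct features, and it predicts from those it has received.

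Matching pursuit and covariance thresholding are of this kind. So is (3), for any hyperparameters, until more than $r$ weights have been non-zero: the residuals depend only on features already used, and a new feature enters when its correlation with them crosses a threshold. One may add minibatches and any weighting or ordering computed from past losses, as in self-paced learning [6].

**Low-degree tests.** A learner that beats chance can use held-out examples to distinguish the data distribution $\mathbb P$ from the distribution $\mathbb Q$ with standard Gaussian inputs and independent uniform labels. We ask whether a polynomial in the entire dataset can do so [17].

**Statistical queries.** These learners request expectations of $[0,1]$-valued functions of an example, and receive answers that are accurate to a given tolerance [19]. This models gradient descent with limited precision on any network.

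**Theorem 2.** *Let the $M$ contrasts be i.i.d. and bounded by $s_{\max}\ge1$, and put $\nu=(\mathbb Es)^2$. Let $D\ge1$ be an integer such that*

$$
D\le\frac{k}{64s_{\max}^2},\qquad M\le\min\Big\{\frac{k}{40\nu},\ \frac{k^2}{2048D}\Big\}.\tag{4}
$$

*(a) A search learner with group size $D$ and budget $r=o(N/k^2)$ w.h.p. receives no relevant feature, and so has test error $1/2$.*

*(b) Every function $f$ of the dataset that is a polynomial of degree at most $D$ in the inputs satisfies*

$$
(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\big(e^{2k^2/N}-1\big)\operatorname{Var}_{\mathbb Q}f .
$$

*(c) Suppose $s_{\max}=1$ and $D\to\infty$. For any learner making at most $k^{D/4}$ statistical queries of tolerance $\sqrt{2D/M}$, there are valid answers under which its test accuracy is w.h.p. at most $\frac12+\sqrt{2D/M}$.*

*If the contrasts are disclosed, under both $\mathbb P$ and $\mathbb Q$, then (a) and (b) hold with $\nu=\mathbb E[s^2]$.*

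All three parts follow from one estimate of the correlation between the example distributions of two teachers (SM B).

**One dataset, different minima.** Combining the theorems gives the main separation.

**Corollary 3.** *Fix $0<\varepsilon<1/2$ and let $k^{1+\varepsilon}\le M\le k^{2-\varepsilon}$. Let each example independently be easy ($\Delta_1=1$) with probability $k\log^2N/M$, and hard ($\Delta_2=k^5$) otherwise. Use the hyperparameters of Theorem 1.*

1. *Curriculum training, run to convergence in both phases, w.h.p. has test error $O(\sqrt{k/M})$.*
2. *Standard training, with or without a preliminary phase on the hard slice, w.h.p. stays at $w=0$.*
3. *The conclusions of Theorem 2 hold for the shuffled dataset, and for the hard slice alone, whenever $D\le k^2/(2048M)$.*
4. *Every learner given only the easy slice has expected error at least $\frac12-o(1)$ on hard examples.*
5. *Exhaustive search on the shuffled dataset w.h.p. has test error $o(1)$ and identifies exactly which examples are easy.*

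Items 1 and 2 end on the same objective and the same data. By item 3, retuning the hyperparameters or adding a self-paced schedule does not help within the feature budget. For $N\ge k^4$ that budget can exceed the number of examples. By item 5, the split into slices contains no information that the shuffled data lack.

**The size of the advantage.** For a general distribution of contrasts, define

$$
M_{\rm cu}=\min\Big\{\frac k{\mathbb E[s^2]},\,k^2\Big\},\qquad
M_{\rm sh}=\min\Big\{\frac k{(\mathbb Es)^2},\,k^2\Big\}.
$$

**Theorem 4.** *Let the contrasts be i.i.d. from any known distribution on $[N^{-A},\sqrt{k/128}]$. Polynomial-time search learners with group size $2$ and budget $k$ recover $S$ w.h.p. from*

- *$CM_{\rm cu}\log^2N$ examples sorted from easy to hard, or*
- *$CM_{\rm sh}\log N$ shuffled examples.*

*With at most $M_{\rm cu}/4096$ sorted examples, or $M_{\rm sh}/4096$ shuffled ones, every search learner with group size $2$ and budget $o(N/k^2)$ is w.h.p. at chance.*

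Once $S$ is known, linear programming gives test error $O(k\log M/M)$ [26]. Within the range of $D$ in (4), larger groups or degree-$D$ tests lower these thresholds by at most a factor $O(D)$. Corollary 3 and Theorem 4 are proved in SM C.

Below the ceiling $k^2$, sorting thus saves a factor $\mathbb E[s^2]/(\mathbb Es)^2$, up to logarithms. This is large when a few examples are much easier than the rest. For instance, take $s_1^2=k^{1-\varepsilon}$, $s_2\le1/s_1$ and an easy fraction $1/(20s_1^2)$. Gradient descent then succeeds with $O(k\log N)$ examples by Theorem 1, while $M_{\rm sh}$ is of order $k^{2-\varepsilon}$.

**The role of sparsity.** Linear programming learns any perceptron from $N\log^2N$ examples in any order. The separation arises when the dataset is large enough to determine a sparse teacher but much too small to determine a dense one.

## 5 A two-layer teacher and all polynomial-time learners

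We do not know a reduction from a standard conjecture to model (1). We can give one for a non-linear task in which, as in [1], difficulty is the ratio of irrelevant to relevant coordinate variance.

Let $N=k^3$, and set

$$
\beta=\frac{10^{-3}}{\log N},\qquad\varphi=\frac1{\lceil k/\log^2N\rceil},\qquad\lambda^2=\frac{\beta\varphi k}2 .
$$

Two vectors $\theta_+$ and $\theta_-$ have independent uniform entries $\pm k^{-1/2}$ on a common random support $S$ of size $k$. An example has a uniform label $y$ and input $x=\lambda z\theta_y+\text{noise}$, with $z\sim\mathcal N(0,1)$. It is easy with probability $\varphi$. The noise coordinates are independent centred Gaussians of variance $1$, except that in easy examples those in $S$ have variance $1+\beta$. The optimal classifier is the two-layer network $\operatorname{sign}(|\theta_+\cdot x|-|\theta_-\cdot x|)$.

We use the following form of the **bipartite planted clique conjecture** [24]. Let $n$ and $N$ be polynomially related, with $\ell=o(\sqrt n)$ and $k=o(\sqrt N)$. Then every polynomial-time algorithm has advantage $o(1)$ in distinguishing a uniform binary $n\times N$ matrix from one in which a random $\ell\times k$ submatrix has been set to ones. As usual, real numbers are handled to polynomial precision.

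**Theorem 5.** *Fix $0<\varepsilon<1$ and let $k\log^2N\le M\le k^{2-\varepsilon}$. If the easy examples come first, a polynomial-time learner w.h.p. has test error $o(1)$. If the dataset is shuffled and the conjecture holds, every polynomial-time learner with a polynomial-time predictor w.h.p. has test error at least $\frac12-o(1)$.*

The successful learner here is spectral (SM D). The lower bound includes dense networks, replay and every efficiently computed curriculum.

## 6 Connection with experimental literature

Easy-to-hard transfer is often explained by attention: easy trials show which features matter, and hard trials then refine the boundary. Corollary 3 gives a setting where this division of labour can be proved. Its dependence on sparsity agrees qualitatively with the observation that fading helps when stimuli vary in many irrelevant ways [3].

Our results also suggest one reason why automatically computed curricula can disappoint [5]. Under Theorem 2(a), everything a search learner receives is w.h.p. the same as if the relevant columns had been deleted. Its ranking of the examples then coincides with one that is independent of their true difficulty. We do not claim that this is the mechanism in those experiments. It could be tested by marking the easy trials in a shuffled set that the learner may revisit, which in our model removes the advantage of ordering.

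## 7 Conclusions

We have shown that a curriculum can change generalisation at convergence from chance to nearly perfect, with the data and the final loss held fixed. In our models its role is to disclose which examples are easy. For the perceptron this information is present in the shuffled data, but it is inaccessible to the three classes of methods we analysed. Extending that lower bound to all polynomial-time learners remains open, as does an analysis of dense gradient descent at exact precision.

---

# Supplemental Material

We use standard Gaussian, Bernstein and sample-covariance bounds [25]. We also use two facts about a class of VC dimension $d$ and $n\ge d$ independent examples. Empirical frequencies are uniformly within $C\sqrt{d/n}$ of their probabilities, except with probability $e^{-d}$ [25]. Every consistent classifier in the class w.h.p. has error $O(d\log n/n)$ [26].

Throughout, $u=yx$. It is independent of $y$. Its component along $\theta$ is the margin $m=s|z|$, and its orthogonal part is an independent standard Gaussian.

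## A Dynamics under the curriculum

We first analyse the *restricted run*, which applies (3) on the coordinates in $S$ without pruning. We then show that the actual run coincides with it.

Let $V=\mathbb R^S\cap\theta^\perp$. Write $u^\mu_S=m_\mu\theta+\xi_\mu$ and $w=R\theta+v$, with $\xi_\mu,v\in V$. Put $\sigma(t)=(1+e^{-t})^{-1}$ and $b=1-\eta\gamma$. One step on a set $I$ of $n$ examples is

$$
R'=bR+\eta P,\qquad v'=bv+\eta G,
$$

where

$$
P=\frac1n\sum_I\sigma(-Rm_\mu-v\cdot\xi_\mu)\,m_\mu\ge0,\qquad
G=\frac1n\sum_I\sigma(-Rm_\mu-v\cdot\xi_\mu)\,\xi_\mu .
$$

Let $G_0$ be the value of $G$ at $(R,0)$, and put $B=-v\cdot(G-G_0)$.

After the first step, $I$ is either the whole dataset, in which case we set $\bar s=s_2$, or the easy slice with $s_1=1$, in which case we set $\bar s=1$. At least half of $I$ has contrast $\bar s\le1/s_1$. Moreover,

$$
\delta:=\sqrt{k/n}\ \le\ \delta_1:=\sqrt{k/(M_1s_1^2)}=o(1).
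$$

**Lemma A.1.** *W.h.p. the following hold for these sets $I$, for all $R\ge0$ and all $v\in V$.*

1. $\|\frac1n\sum_Iu^\mu_Su_S^{\mu\top}\|\le2$.
2. $\|G_0\|\le2\delta$.
3. $P\ge c\bar s$ *whenever* $\bar sR\le1$.
4. $B\ge c\|v\|\big(\min\{1,\|v\|,\|v\|/(\bar sR)\}-C\delta\big)$.

*Proof.* (1) A slice of contrast at most $1$ has covariance at most the identity and $\gg k$ examples, so it contributes at most $1+o(1)$. In the whole dataset, the matrix of easy inputs restricted to $S$ has norm at most

$$
(1+o(1))\big(s_1\sqrt{M_1}+\sqrt{M_1}+\sqrt k\big)\le(2+o(1))s_1\sqrt{M_1}.
$$

It therefore contributes at most $0.4+o(1)$.

(2) Sort the examples by margin. This order is independent of the $\xi_\mu$, and the weights $\sigma(-Rm_\mu)$ are non-increasing along it for every $R\ge0$. Summation by parts bounds $n\|G_0\|$ by the largest norm of a partial sum of the $\xi_\mu$. By Lévy's maximal inequality and Gaussian concentration, this is w.h.p. at most $2\sqrt{kn}$.

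For (3) and (4), apply the uniform frequency bound to the examples of contrast $\bar s$. Use the sets defined by an interval for $|z|$ and a halfspace for $\xi$, which have VC dimension $O(k)$.

(3) A constant fraction of $I$ has contrast $\bar s$, $|z|\in[\frac12,1]$ and $v\cdot\xi\le0$. Each such example contributes at least $\sigma(-1)\bar s/2$.

(4) With $h_\mu=v\cdot\xi_\mu$, the quantity $B$ is the average of the non-negative terms

$$
\big(\sigma(-Rm_\mu)-\sigma(-Rm_\mu-h_\mu)\big)h_\mu .
$$

Consider the examples of contrast $\bar s$ with $Rm_\mu\le\max\{1,\|v\|\}$ and $h_\mu\le-\|v\|$. For each of them, the interval $[-Rm_\mu,-Rm_\mu-h_\mu]$ meets $[-1,1]$ in length at least $\min\{1,\|v\|\}$. Its term is thus at least $\sigma'(1)\|v\|\min\{1,\|v\|\}$. These examples make up a fraction at least

$$
c\min\big\{1,\max\{1,\|v\|\}/(\bar sR)\big\}-C\delta
$$

of $I$. Multiplying the two bounds gives (4). ∎

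Choose $c_0\le1/2$ smaller than the constant in item 3.

**An invariant cone.** Let $\omega=C_1\delta_1=o(1)$, with $C_1$ a large constant. We claim that from the first step onwards

$$
R\ge s_1/8,\qquad\|v\|\le\omega R.\tag{A.1}
$$

After the first step, $R$ and $v$ are one quarter of the easy-slice averages of $m$ and $\xi$. Since $\mathbb E|z|>1/2$ and $M_1\to\infty$, w.h.p. $R\ge s_1/8$ and $\|v\|\le\sqrt{k/M_1}\le8\delta_1R$.

Now assume (A.1). If $\bar sR\le1$, then $\gamma R\le c_0\bar s\le P$, so $R'\ge R$. Otherwise $R'\ge R/2>1/(2\bar s)\ge s_1/2$. This preserves the first inequality.

For the second, we have $R'\ge bR$ and $v'=b(v+\eta'G)$ with $\eta'=\eta/b\le1$. It suffices to prove $\|v+\eta'G\|\le\omega R$. By item 1, $-G$ is the gradient in $v$ of a convex function whose gradient is $\frac12$-Lipschitz. Co-coercivity gives $\|G-G_0\|^2\le B/2$, and hence $\|G\|^2\le8\delta^2+B$. Also $v\cdot G\le2\delta\|v\|-B$. Therefore

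$$
\|v+\eta'G\|^2\le\|v\|^2+\eta'\big(4\delta\|v\|+8\delta^2-B\big).
$$

If $\|v\|\le\omega R/2$, the right side is at most $(\|v\|+3\delta)^2\le(\omega R)^2$.

If $\|v\|>\omega R/2$, the minimum in item 4 is at least $\omega/16$. For large $C_1$ this gives $B\ge12\delta\|v\|$ and $\|v\|\ge\delta$, so the right side is at most $\|v\|^2$. This proves (A.1).

By item 1, each phase after the first step iterates a contraction of ratio $1-\gamma/2$. Its limit therefore exists and also satisfies (A.1).

**Pruning preserves the restricted run.** Fix an iterate of the restricted run. Conditionally on $\theta$ and the margins, the law of $v$ is invariant under orthogonal maps of $V$, because the update is equivariant and the $\xi_\mu$ are isotropic. Its direction is thus uniform. For any fixed $a$, except with probability $N^{-a}$,

$$
\|v\|_\infty\le C_a\|v\|\sqrt{\log N/k}.
$$

The restricted run is also independent of the columns outside $S$. For $i\notin S$, the derivative $\partial_i\mathcal L_I(w)$ is therefore conditionally a centred Gaussian of variance at most $1/M_1$. Except with probability $N^{-a}$, all these derivatives are at most $C_a\sqrt{\log N/M_1}$ in magnitude. This also holds at $w=0$.

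If the constant in $M_1s_1^2\ge Ck\log N$ is large enough, these bounds and (A.1) give $\|v\|_\infty\le R/(8\sqrt k)$ and

$$
\min_{i\in S}|w_i|\ge\frac{3R}{8\sqrt k}\ge\frac32\tau,\qquad
\max_{i\notin S}\eta|\partial_i\mathcal L_I(w)|\le\frac\tau2.\tag{A.2}
$$

Take a union bound over the first $T=\lceil C\gamma^{-1}\log N\rceil$ iterates of each phase, including the point where the phases switch. This is a polynomial number of iterates, so $a$ depends only on $A$.

The iterates have polynomially bounded norm. By contraction, every later iterate of a phase, and its limit, lies within $\tau/10$ of its $T$-th iterate. By item 1 and concentration of the column norms, each $\partial_i\mathcal L_I$ with $i\notin S$ is w.h.p. $1$-Lipschitz on $\mathbb R^S$. The slack in (A.2) thus covers all later times. By induction, pruning always keeps exactly $S$, and the two runs agree.

**The limit.** At the limit of the second phase, $\gamma R=P$ and $\gamma v=G$. If $s_2R\le1$, item 3 would give $P>c_0s_2\ge\gamma R$. Hence $s_2R>1$. Moreover,

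$$
B=v\cdot G_0-\gamma\|v\|^2\le2\delta\|v\|.
$$

Item 4 and $\delta=o(1)$ now give $\|v\|/(s_2R)\le C\sqrt{k/M}$. Equation (2) completes the proof of Theorem 1. ∎

## B Lower bounds for the perceptron

**Correlation between teachers.** Let $h_j$ be the orthonormal Hermite polynomials, and define

$$
c_j=\mathbb E\,h_j(s|z|),\qquad\chi(q)=\sum_{j\ge1}c_j^2q^j .
$$

The degree-$j$ Hermite component of the law of $u$ under teacher $\theta$ is $c_jh_j(\theta\cdot u)$. Under $\mathbb Q$, the inner product of $h_j(\theta\cdot u)$ with $h_l(\theta'\cdot u)$ is $(\theta\cdot\theta')^j\mathbf 1_{j=l}$.

We have $\sqrt{j!}\,h_j(t)=\mathbb E(t+\mathrm ig)^j$ for a standard Gaussian $g$, and $\mathbb E|g|^j\le\sqrt{2^jj!}$. Consequently

$$
c_j^2\le\tfrac12\,8^j\big(1+(\mathbb Es^j)^2\big)\le\tfrac12\,8^j\big(1+\nu s_{\max}^{2j-2}\big),\qquad c_1^2\le\nu .
$$

Summing the geometric series gives $\chi(q)\le5\nu q+64q^2$ for $0\le q\le1/(16s_{\max}^2)$. By (4),

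$$
M\chi(4j/k)\le j\qquad(0\le j\le D).\tag{B.1}
$$

When contrasts are disclosed, condition on them in the second-moment calculations for (a) and (b), and then average. By independence, this replaces $c_j^2$ with $\mathbb E_s[(\mathbb E_zh_j(s|z|))^2]$. Applying the preceding bound at each fixed $s$ gives (B.1) with $\nu=\mathbb E[s^2]$, and the proofs are otherwise unchanged.

For two independent teachers, let $q=\theta\cdot\theta'$ and $J=|S\cap S'|$. Then $|q|\le4J/k$ and $\mathbb E\binom Jj\le(k^2/N)^j/j!$. It follows that

$$
\mathbb Ee^J\le e^{2k^2/N},\qquad\Pr(J>D)\le k^{-D}.\tag{B.2}
$$

**Proof of (a).** For $T\subset S$ with $1\le j=|T|\le D$, run the learner with the features $S\setminus T$ removed from the competition. Let $E_T$ be the event that it receives all of $T$.

Suppose the actual run receives a relevant feature, and let $T$ be the relevant part of the first winning group that contains one. Removing $S\setminus T$ changes no winner up to that round, so $E_T$ occurs.

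The event $E_T$ depends on the data only through the labels and the columns in $T\cup S^c$. Given $\theta$, their law differs from $\mathbb Q$ only in the component of each $u$ along $\theta_T$. With $\rho=\|\theta_T\|$, that component is distributed as $\rho m+\sqrt{1-\rho^2}\,g$, whose Hermite coefficients are $c_l\rho^l$. Since $\rho^2\le4j/k$, Parseval's identity and (B.1) bound the second moment of the likelihood ratio by

$$
\big(1+\chi(\rho^2)\big)^M\le e^j .
$$

Cauchy–Schwarz gives $\mathbb P(E_T\mid\theta)\le e^{j/2}\,\mathbb Q(E_T)^{1/2}$.

Now average over $S$ and over a uniform $j$-subset $T\subset S$. Given $S\setminus T$, the set $T$ is uniform among the remaining features, and under $\mathbb Q$ it is independent of the run. At most $r$ features are received, so the average of $\mathbb Q(E_T)$ is at most $(r/(N-k))^j$. By Jensen's inequality and a union bound, the probability of receiving a relevant feature is at most

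$$
\sum_{j\ge1}\binom kj\Big(\frac{er}{N-k}\Big)^{j/2}\le\exp\Big(k\sqrt{\frac{er}{N-k}}\Big)-1=o(1).
$$

Irrelevant coordinates of a test input are independent of its label, which proves (a).

**Proof of (b).** Expand in products of Hermite polynomials of the $u^\mu$ and monomials in the $y^\mu$. Terms containing a label have zero mean under $\mathbb P$. The squared norm of the degree-$D$ projection of the likelihood ratio is therefore $\mathbb E\,\Phi(q)$, where

$$
\Phi(q)=\sum_{j_1+\dots+j_M\le D}\ \prod_{\mu=1}^Mc_{j_\mu}^2q^{j_\mu},\qquad c_0^2=1\text{ in this sum}.
$$

This polynomial has degree at most $D$ and non-negative coefficients. If $J\le D$, then (B.1) gives $\Phi(q)\le(1+\chi(4J/k))^M\le e^J$. If $J>D$, then

$$
\Phi(q)\le(J/D)^D\,\Phi(4D/k)\le(eJ/D)^D\le e^J .
$$

By (B.2), $\mathbb E\Phi(q)\le e^{2k^2/N}$. Subtracting the constant component and applying Cauchy–Schwarz proves (b).

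**Proof of (c).** For contrasts in $[N^{-A},1]$, the single-example likelihood ratio $L_\theta$ is at most $2N^A$. Also $\mathbb E_{\mathbb Q}[(L_\theta-1)(L_{\theta'}-1)]=\chi(q)$, which is therefore at most $2N^A$.

Put $t=\sqrt{2D/M}$. Fix a query $\psi$, and let $\mathcal B$ be the set of teachers with $\mathbb E_\theta\psi-\mathbb E_{\mathbb Q}\psi>t$. Write $p$ for its prior probability. Cauchy–Schwarz, followed by a split according to whether $J\le D$, gives

$$
p^2t^2\le\mathbb E\big[\mathbf 1_{\mathcal B}(\theta)\mathbf 1_{\mathcal B}(\theta')\chi(q)\big]\le p^2t^2/2+2N^Ak^{-D}.
$$

Hence $p\le k^{O(1)-D/2}$, and the same holds for negative deviations.

Fix the learner's seed and answer every query by its expectation under $\mathbb Q$. The queries and the final predictor are then independent of $\theta$. Append a query for the predictor's accuracy, which equals $1/2$ under $\mathbb Q$. Since $D\to\infty$, a union bound shows that w.h.p. all these answers are within $t$ of the truth. ∎

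## C Additional results on the separation

**Proof of Corollary 3.** W.h.p. $M_1\sim k\log^2N$, so item 1 follows from Theorem 1.

For item 2, consider the hard slice or the whole dataset, of size $n\sim M$. At $w=0$, the $i$-th entry before pruning is $\frac1{4n}\sum_\mu u_i^\mu$. The average margin is $o(1)$, so w.h.p. all entries are $o(k^{-1/2})+O(\sqrt{\log N/n})<\tau$ in magnitude.

Item 3 follows from $M(\mathbb Es)^2=O(k^2\log^4N/M)=o(k)$.

For item 4, reveal $S$ and assume $1\in S$. Let $\pi$ be the prior density of $W$ and $\phi_N$ the standard Gaussian density. Given the label $\pm$ of a hard test input $x$, the pair $(W,x)$ has density

$$
p_\pm(W,x)=\frac2{s_2}\,\pi(W)\,\phi_N(x)\,\mathbf 1\{\pm W\cdot x>0\}\,
\exp\Big(-\frac{(s_2^{-2}-1)(W\cdot x)^2}{2\|W\|^2}\Big).
$$

Define $W'=W-2(W\cdot x/x_1)e_1$. The map $(W,x)\mapsto(W',x)$ is an involution that preserves Lebesgue measure, and $W'\cdot x=-W\cdot x$.

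Under $p_+$, w.h.p. $|z|\le\log k$ and $|x_1|\ge1/\log k$. Then $\|W'-W\|\le d:=4k^{-2}\log^2k$. W.h.p. $|W_1|$ is also farther than $d$ from $1$ and from $2$. On this event $\pi(W')=\pi(W)$, and the exponent changes by $O(d\log^2k)$. Thus $p_-(W',x)=(1+o(1))p_+(W,x)$ uniformly.

The easy inputs are standard Gaussian and independent of the teacher. On the same event, $W$ and $W'$ label all of them identically except with probability $O(M_1d)=o(1)$. Changing variables, the probability that a learner predicts $+$ under $p_-$ is at least its probability under $p_+$, minus $o(1)$. Its accuracy is therefore at most $\frac12+o(1)$.

For item 5, search for a unit $k$-sparse vector $\hat w=R\theta+v$ that classifies the dataset correctly. Such halfspaces have VC dimension $O(k\log N)$, so its error is $o(1)$ on the mixture, and hence on hard examples. By (2), $\|v\|\le s_2=k^{-5/2}$ and $R=1-o(1)$.

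Since $v$ is $2k$-sparse, w.h.p. every training input satisfies

$$
|v\cdot x|\le\sqrt{2k}\,\|v\|\,\|x\|_\infty=O\big(k^{-2}\sqrt{\log N}\big).
$$

All hard margins are $O(k^{-5/2}\sqrt{\log N})$. All easy margins exceed $2k^{-3/2}$, except with probability $O(M_1k^{-3/2})$. Comparing $|\hat w\cdot x|$ with $k^{-3/2}$ therefore recovers the split. ∎

**Proof of Theorem 4.** The lower bounds are Theorem 2(a) with $D=2$. For sorted data, note that a learner given the contrasts can sort the examples itself.

For the upper bounds, let $I$ be a set of examples chosen from the contrasts alone. The sum $\sum_Iu_i^\mu$ equals $\theta_i\sum_Im_\mu$ plus a centred Gaussian of variance at most $|I|$. W.h.p. all these Gaussians are at most $2\sqrt{|I|\log N}$ in magnitude. The $k$ largest sums in magnitude then identify $S$, provided that

$$
\sum_Im_\mu>8\sqrt{k|I|\log N}.\tag{C.1}
$$

For shuffled data with $M\ge Ck\log N/(\mathbb Es)^2$, take all examples. The variance of $\sum m_\mu$, divided by its squared mean, is $O(1/\log N)$. Chebyshev's inequality gives (C.1).

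For sorted data, split the range of contrasts into $O(\log N)$ dyadic intervals. This gives a value $t\le\sqrt k$ such that $p=\Pr(s\ge t)$ satisfies $t^2p\ge c\,\mathbb E[s^2]/\log N$. If $M\ge Ck\log^2N/\mathbb E[s^2]$, then $Mp\to\infty$. Take the first $\lfloor Mp/2\rfloor$ examples. W.h.p. they all have contrast at least $t$, and $\sum_Im_\mu\ge t|I|/2$. This gives (C.1).

In the remaining cases the relevant minimum equals $k^2$, so $\mathbb Es\le k^{-1/2}$. Then $\mathbb E[s^2]\le\sqrt{k/128}\,\mathbb Es<1/2$. For $i\ne j$,

$$
\mathbb E[x_ix_j\mid\theta]=(\mathbb E[s^2]-1)\theta_i\theta_j .
$$

This has magnitude at least $1/(8k)$ if $i,j\in S$, and is zero otherwise. Given its contrast, each coordinate is Gaussian with variance at most $2$. By Bernstein's inequality, all empirical covariances are w.h.p. within $C\sqrt{\log N/M}$ of their means. Thresholding them recovers $S$ when $M\ge Ck^2\log N$. ∎

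## D The two-layer teacher

**Learning with the curriculum.** W.h.p. the first $\lfloor\varphi M/2\rfloor\ge c\log^4N$ examples are easy. Their empirical coordinate variances are all within $O(\log^{-3/2}N)=o(\beta)$ of the true values. Those values are $1$ outside $S$ and at least $1+\beta$ inside it, so thresholding recovers $S$.

W.h.p. the last $\lfloor M/2\rfloor$ examples are hard. On $S$, those with label $y$ have covariance $I+\lambda^2\theta_y\theta_y^\top$, where $\lambda\to\infty$. The sample covariance has relative operator-norm error $O(\sqrt{k/M})=o(1)$. Its top eigenvector $\hat\theta_y$ is thus within $o(1)$ of $\pm\theta_y$. Also $\theta_+\cdot\theta_-\to0$ in probability.

For a test example with label $y$, it follows that $|\hat\theta_y\cdot x|/\lambda-|z|\to0$ and $|\hat\theta_{-y}\cdot x|/\lambda\to0$ in probability. Comparing the two projections has vanishing error.

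**Reduction for shuffled data.** Take $n\sim k^{2-\varepsilon/2}$ to be a multiple of $1/\varphi$, and let $\ell=\varphi n$. Then $\ell=o(\sqrt n)$ and $k=o(\sqrt N)$, so the conjecture applies. We transform its binary matrix into $M'=M+k=o(n)$ examples.

First define two laws on $\mathbb R^2$,

$$
F_0=\mathcal N(0,I_2),\qquad F_1=\mathcal N(0,1+2\beta)\otimes\mathcal N(\sqrt\beta,1).
$$

On the square $|a|,|b|\le5\sqrt{\log N}$, their density ratio $dF_1/dF_0$ is at most $e^{\beta a^2+\sqrt\beta\,b}\le3/2$. The complement has $F_1$-probability $O(N^{-10})$. If $\tilde F_1$ is $F_1$ conditioned on the square, then $2F_0-\tilde F_1$ is a probability law.

Replace each $1$ in the matrix by a draw from $\tilde F_1$, and each $0$ by a draw from $2F_0-\tilde F_1$. Both can be generated by rejection sampling. A uniform bit becomes exactly $F_0$, and treating the planted entries as $F_1$ costs $o(1)$ in total variation.

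The two coordinates form matrices $X'$ and $X''$. Suppose the planted submatrix is $K\times S$. Given $K$ and $S$, these matrices are independent. The entries of $X'$ are centred, with variance $1+2\beta$ on $K\times S$ and $1$ elsewhere. The matrix $X''$ is $\sqrt\beta\,\mathbf 1_K\mathbf 1_S^\top$ plus standard Gaussian noise.

Next draw a Haar orthogonal $n\times n$ matrix $O$, uniform labels $y^\mu$, and uniform sign vectors $e_+,e_-\in\{\pm1\}^N$. With $\odot$ denoting the entrywise product, output

$$
x^\mu=\frac{X'_\mu+e_{y^\mu}\odot(OX'')_\mu}{\sqrt2},\qquad\mu\le M'.
$$

The vector $O\mathbf 1_K$ is uniform on the sphere of radius $\sqrt\ell$, and it is independent of $K$ and of the rotated noise. Its first $M'$ coordinates are within $O(M'/n)$ in total variation of independent $\mathcal N(0,\varphi)$ variables [28]. The first $M'$ indicators of $K$ are within $O(M'/n)$ of independent Bernoulli$(\varphi)$ variables [27].

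In the planted case, the output is therefore within $o(1)$ of a shuffled sample from the model of Section 5, with $\theta_\pm=e_\pm\odot\mathbf 1_S/\sqrt k$. In the uniform case, the inputs are standard Gaussian and independent of the labels.

Train the learner on $M$ examples and test it on the other $k$. In the uniform case its measured accuracy tends to $1/2$ in probability. Suppose that for some fixed $d>0$ and infinitely many $k$, it had test accuracy at least $\frac12+d$ in the model with probability at least $d$. Accepting when the measured accuracy exceeds $\frac12+\frac d2$ would then distinguish the two matrices with advantage $d-o(1)$. This contradicts the conjecture and proves Theorem 5. ∎
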